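# Separate Continuity in Symmetric Vector Quasiequilibrium Problems: a Characterization of the Compact Convex Strategy Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine on which compact convex sets the existence theorem for two-person equilibrium problems survives when joint continuity is replaced by separate continuity. Let both sets lie in Hausdorff locally convex spaces and have more than one point. Then all problems with separately continuous costs, quasiconvex in the own variable, are solvable if and only if both sets have a one-sided Dini property for convex functions. Sufficiency extends to vector costs and to closed constraint maps obtained as closures of convex-valued maps with open fibres. If the property fails, some problem with costs convex in the own variable does not even have approximate solutions. For the weak\* unit ball of the dual of a Banach space $E$, the property is equivalent to the Schur property of $E$. It also holds for every product of finite-dimensional compact convex sets. In particular, separate continuity suffices on the Hilbert cube and on Hölder balls, but not on the Lipschitz ball of an interval.

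**Keywords:** Symmetric Quasiequilibrium Problems, Nash Equilibria, Separate Continuity, Quasiconvexity, Schur Property, Purely 1-Unrectifiable Spaces

## 1 Introduction

The symmetric quasiequilibrium problem of Noor and Oettli (1994) couples two constrained minimization problems, each having the unknown of the other as a parameter. Its existence theory has developed largely by weakening continuity. Noor and Oettli (1994) and, for vector costs, Fu (2003) assumed joint continuity. Farajzadeh (2006) used demicontinuity. Anh and Khanh (2007) asked only for closedness of the set of pairs at which given deviations are unprofitable. Like the better-reply security of Reny (1999), all these hypotheses concern the behaviour of the costs when both variables move at once.

For zero-sum problems no such hypothesis is needed. By Sion (1958), quasiconvexity and semicontinuity in each variable separately give a saddle point on any pair of compact convex sets. Without the zero-sum structure this is false: building on Simon and Tomkowicz (2018), Levy (2020) showed that games with separately continuous payoffs may lack approximate equilibria. On the other hand, in finite dimensions convexity is known to compensate for the absence of joint continuity; see Rockafellar (1970, Theorem 10.7) and, for versions of the maximum theorem, Terazono and Matani (2015). The answer must therefore depend on the strategy sets. To our knowledge, the sets on which separate continuity suffices have not been identified.

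We identify them here. The condition concerns each set alone, and it holds exactly when the closedness assumed by Anh and Khanh (2007) is automatic for a separately continuous quasiconvex scalar cost. For centrally symmetric sets it reduces to the Schur property of a Banach space, and it is satisfied by many infinite-dimensional sets. Related connections between sequential properties of Banach spaces and convex functions appear in Borwein and Fabian (1993) and Borwein and Vanderwerff (1996).

Throughout, $K$ and $D$ are nonempty compact convex subsets of real Hausdorff topological vector spaces $X$ and $Y$. Further, $Z$ is a real topological vector space and $C\ne Z$ is a closed convex cone in $Z$ with $\operatorname{int}C\neq\emptyset$. Given $S:K\times D\to2^K$, $T:K\times D\to2^D$ and $f,g:K\times D\to Z$, we study the problem

(SVQEP) find $(\bar x,\bar y)\in K\times D$ with $\bar x\in S(\bar x,\bar y)$, $\bar y\in T(\bar x,\bar y)$ and

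$$f(x,\bar y)-f(\bar x,\bar y)\notin-\operatorname{int}C,\quad\forall x\in S(\bar x,\bar y),$$
$$g(\bar x,y)-g(\bar x,\bar y)\notin-\operatorname{int}C,\quad\forall y\in T(\bar x,\bar y).$$

For $Z=\mathbb R$, $C=\mathbb R_+$, $S\equiv K$ and $T\equiv D$, this is the two-person Nash equilibrium problem, denoted by (NEP). An *$\varepsilon$-solution* of (NEP) is a pair at which neither player can lower his cost by more than $\varepsilon$.

The rest of this section collects notation and two known lemmas. Section 2 contains the existence theorem, its converse, two criteria for the condition on the sets, and examples. Section 3 decides the condition for the usual strategy sets.

A map on a product of two spaces is *separately continuous* if it is continuous in each variable when the other is fixed. A map $\varphi:K\to Z$ is *$C$-quasiconvex* if $\{x:\varphi(x)\in z-C\}$ is convex for every $z\in Z$. The *fibres* of a multifunction $\Phi$ are the sets $\Phi^{-1}(a)=\{p:a\in\Phi(p)\}$. We write $A(K)$ for the Banach space of continuous affine real functions on $K$ with the supremum norm. A Banach space has the *Schur property* if its weakly null sequences are norm null.

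**Lemma 1.1** (Grothendieck, 1952; Pryce, 1971) *Let $H$ be a set of continuous real functions on a compact Hausdorff space, compact for the topology of pointwise convergence. Then every function in the pointwise closure of a subset $B\subseteq H$ is the pointwise limit of a sequence from $B$.*

**Lemma 1.2** (Gerth and Weidner, 1990) *Let $e\in\operatorname{int}C$ and $\xi(z)=\inf\{t:z\in te-C\}$. Then $\xi$ is finite and continuous, $\{\xi\le t\}=te-C$ for all $t$, and $\xi(z')<\xi(z)$ whenever $z'-z\in-\operatorname{int}C$.*

## 2 Main results

The decisive property is a one-sided form of uniform convergence.

**Definition 2.1** $K$ is called a *Dini set* if, whenever continuous convex functions $\varphi_n:K\to\mathbb R$ converge pointwise to a continuous function $\varphi$,
$$\liminf_{n\to\infty}\ \min_{x\in K}\big(\varphi_n(x)-\varphi(x)\big)\ge0 .$$

Passing to a subsequence, we see that $K$ fails to be a Dini set exactly when there are such functions, points $x_n\in K$ and $\gamma>0$ with
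$$\varphi_n(x_n)\le\varphi(x_n)-\gamma,\quad\forall n.\tag{1}$$

**Theorem 2.1** *Let $K$ and $D$ be Dini sets and assume that*

(i) *$f$ and $g$ are separately continuous;*

(ii) *$f(\cdot,y)$ and $g(x,\cdot)$ are $C$-quasiconvex for all $(x,y)\in K\times D$;*

(iii) *$S$ and $T$ have closed graphs, and $S(x,y)=\operatorname{cl}S_0(x,y)$, $T(x,y)=\operatorname{cl}T_0(x,y)$ for multifunctions $S_0,T_0$ with nonempty convex values and open fibres.*

*Then* (SVQEP) *has a solution.*

Assumption (iii) covers constant nonempty closed convex constraints. It also covers $S(x,y)=\{a\in K:c(a,x,y)\le0\}$, where $c$ is continuous, convex in $a$, and $\min_a c(a,x,y)<0$ for all $(x,y)$.

The proof rests on a transformation that turns quasiconvex functions into convex ones while preserving continuity and pointwise convergence. It averages truncated Minkowski gauges of the sublevel sets over a range of levels.

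**Lemma 2.1** *Fix $a\in K$ and $c\in\mathbb R$. Let $\mathcal Q$ be the set of continuous quasiconvex functions $u:K\to\mathbb R$ with $u(a)<c$. For $u\in\mathcal Q$ put*
$$Ru(x)=\int_0^\infty\min\big\{(u(x_t)-c)^+,1\big\}\,dt,\qquad x_t=\frac{x+ta}{1+t}.$$
*Then*

(a) *$Ru$ is finite, nonnegative, continuous and convex;*

(b) *$Ru(x)=0$ if and only if $u(x)\le c$;*

(c) *if $u_n,u\in\mathcal Q$ and $u_n\to u$ pointwise, then $Ru_n\to Ru$ pointwise.*

**Proof.** (a) Since $K$ is bounded, $x_t\to a$ uniformly in $x\in K$ as $t\to\infty$. Hence the integrand vanishes for $t\ge\tau$, with $\tau$ independent of $x$. It is continuous on the compact set $K\times[0,\tau]$, so $Ru$ is finite and continuous.

For $r\ge c$, the set $L_r=\{u\le r\}$ is closed and convex and contains $a$. If $t'>t$, then $x_{t'}$ lies between $x_t$ and $a$. Thus $\{t\ge0:x_t\in L_r\}$ is a half-line $[\rho_r(x),\infty)$. The epigraph of $\rho_r$ is
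$$\{(x,t)\in K\times\mathbb R_+:x+ta\in(1+t)L_r\}.$$
It is convex because $\lambda L_r+\mu L_r=(\lambda+\mu)L_r$ for $\lambda,\mu\ge0$. By Fubini's theorem,
$$Ru(x)=\int_c^{c+1}\rho_r(x)\,dr,$$
so $Ru$ is convex.

(b) If $u(x)\le c$, then $u(x_t)\le c$ for all $t$ by quasiconvexity. If $u(x)>c$, the integrand is positive near $t=0$.

(c) Fix $x$ and choose $\tau$ with $u(x_\tau)<c$. For large $n$ also $u_n(x_\tau)<c$, so by quasiconvexity the integrands vanish on $[\tau,\infty)$. Dominated convergence on $[0,\tau]$ gives the claim. $\square$

**Lemma 2.2** *Let $K$ be a Dini set and $P$ a compact Hausdorff space. Let $u:K\times P\to\mathbb R$ be separately continuous and quasiconvex in its first variable. Then, for each $a\in K$, the set*
$$N_a=\{(x,p)\in K\times P:u(x,p)\le u(a,p)\}$$
*is closed. In particular, $p\mapsto\operatorname{argmin}u(\cdot,p)$ has a closed graph.*

**Proof.** Suppose that $(\bar x,\bar p)\in\operatorname{cl}N_a\setminus N_a$. Choose $c,c'$ with
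$$u(a,\bar p)<c<c'<u(\bar x,\bar p).$$
The set $V=\{x:u(x,\bar p)\ge c'\}$ is a compact neighbourhood of $\bar x$. Put
$$B=\{p\in P:u(a,p)<c\ \text{ and }\ u(x,p)<c\text{ for some }x\in V\}.$$
For each neighbourhood $O$ of $\bar p$, the set $V\times\{p\in O:u(a,p)<c\}$ is a neighbourhood of $(\bar x,\bar p)$, and so meets $N_a$. Hence $\bar p\in\operatorname{cl}B$.

The map $p\mapsto u(\cdot,p)$ is continuous for pointwise convergence, so its range is compact. By Lemma 1.1 there are $p_n\in B$ such that $u_n=u(\cdot,p_n)$ converges pointwise to $\bar u=u(\cdot,\bar p)$. Choose $x_n\in V$ with $u_n(x_n)<c$.

All $u_n$ and $\bar u$ belong to $\mathcal Q$. By Lemma 2.1, the continuous convex functions $Ru_n$ converge pointwise to the continuous function $R\bar u$, while
$$Ru_n(x_n)=0,\qquad R\bar u(x_n)\ge\min_VR\bar u>0 .$$
This contradicts Definition 2.1. Finally, the graph of the argmin map is $\bigcap_aN_a$. $\square$

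**Proof of Theorem 2.1.** With Lemma 2.2 available, we can follow the maximal element method of Yannelis and Prabhakar (1983). By Lemma 1.2, $u=\xi\circ f$ and $v=\xi\circ g$ are separately continuous, and they are quasiconvex in $x$ and in $y$, respectively. Set
$$P_1(x,y)=\{a\in K:u(a,y)<u(x,y)\},$$
$$\Phi_1(x,y)=\begin{cases}S_0(x,y)\cap P_1(x,y)&\text{if }x\in S(x,y),\\ S_0(x,y)&\text{otherwise.}\end{cases}$$
The values of $\Phi_1$ are convex, and $x\notin\Phi_1(x,y)$. Its fibres
$$\Phi_1^{-1}(a)=S_0^{-1}(a)\cap\big(P_1^{-1}(a)\cup\{(x,y):x\notin S(x,y)\}\big)$$
are open by (iii) and Lemma 2.2. Define $\Phi_2$ in the same way from $v$, $T$ and $T_0$.

Suppose that at every point at least one of $\Phi_1,\Phi_2$ has a nonempty value. Then finitely many fibres $\Phi_1^{-1}(a_i)$ and $\Phi_2^{-1}(b_j)$ cover $K\times D$. Let $\alpha_i,\beta_j$ form a subordinate continuous partition of unity. Take nonempty polytopes $K_0\subseteq K$ and $D_0\subseteq D$ containing all $a_i$ and all $b_j$, respectively. The map
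$$(x,y)\mapsto\Big(x+\sum_i\alpha_i(x,y)(a_i-x),\ y+\sum_j\beta_j(x,y)(b_j-y)\Big)$$
sends $K_0\times D_0$ continuously into itself, so it has a fixed point $(x,y)$ by Brouwer's theorem. If some $\alpha_i(x,y)$ is positive, then $x$ is a convex combination of points of $\Phi_1(x,y)$, which is impossible. Likewise, no $\beta_j(x,y)$ is positive. But these numbers sum to 1.

Hence $\Phi_1(\bar x,\bar y)=\Phi_2(\bar x,\bar y)=\emptyset$ at some point. As $S_0(\bar x,\bar y)\ne\emptyset$, we get $\bar x\in S(\bar x,\bar y)$ and $u(x,\bar y)\ge u(\bar x,\bar y)$ for $x\in S_0(\bar x,\bar y)$. By continuity in $x$, the inequality extends to $S(\bar x,\bar y)$. The same holds for $v$ and $T$. By the last assertion of Lemma 1.2, $(\bar x,\bar y)$ is a solution. $\square$

The assumption on the sets is also necessary.

**Theorem 2.2** *Let $X$ and $Y$ be locally convex. Assume that $K$ is not a Dini set and that $D$ has more than one point. Then there are a separately continuous $f:K\times D\to\mathbb R$, convex in $x$, and a continuous $g:K\times D\to\mathbb R$, affine in each variable, such that* (NEP) *has no $\varepsilon$-solution for some $\varepsilon>0$.*

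**Proof.** Take $\varphi_n,\varphi,x_n$ as in (1), scaled so that $\gamma=8$. Let $x^*$ be a cluster point of $(x_n)$. Since $K$ is not a singleton, there is $b\in K\setminus\{x^*\}$. After adding one continuous affine function to $\varphi$ and to all $\varphi_n$, we may assume that $\varphi(x^*)=0$ and $\varphi(b)=-2$.

The set $L=\{\varphi\le-1\}$ is nonempty, compact and convex, and $x^*\notin L$. By separation and rescaling, there is $h\in A(K)$ with $-2<h<-1$ and $h(x^*)<m:=\min_Lh$. Choose $\delta>0$ with
$$h(x^*)<m-3\delta,\qquad\max_Kh+\delta<-1 .$$

We pass to a subsequence such that, for all $n$,
$$\varphi(x_n)<1,\quad h(x_n)<m-3\delta,\quad\varphi_n(x^*)<1,\quad\varphi_n(x_{n+1})<1,\quad\varphi_{n+1}(x_n)<1.\tag{2}$$
This is done inductively. Once an index $n$ has been selected, the inequalities $\varphi_k(x^*)<1$ and $\varphi_k(x_n)<1$ hold for all large $k$. The inequalities $\varphi(x_k)<1$, $h(x_k)<m-3\delta$ and $\varphi_n(x_k)<1$ say that $x_k$ lies in a certain neighbourhood of $x^*$, so they hold together for infinitely many $k$. By (1) and (2), we also have $\varphi_n(x_n)<-7$.

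Define $\psi_s=\varphi$ for $-1\le s\le0$, and
$$\psi_s=\lambda\varphi_n+(1-\lambda)\varphi_{n+1}\quad\text{for }s=\frac\lambda n+\frac{1-\lambda}{n+1},\quad 0\le\lambda\le1,\ n\ge1 .$$
Each $\psi_s$ is continuous and convex, and $s\mapsto\psi_s(x)$ is continuous on $[-1,1]$ for each $x$. For $s>0$, we have $\psi_s(x_n)<-3$ if $\lambda\ge\frac12$, and $\psi_s(x_{n+1})<-3$ if $\lambda\le\frac12$. Since $h>-2$, (2) yields
$$\min_K\max\{\psi_s,h\}<m-3\delta,\quad\forall s>0.\tag{3}$$

Let $\ell$ be a continuous affine map of $D$ onto $[-1,1]$, and put
$$f(x,y)=\max\{\psi_{\ell(y)}(x),h(x)\},\qquad g(x,y)=\ell(y)\big(m-\delta-h(x)\big).$$
These functions have the stated continuity and convexity properties. Suppose that $(\bar x,\bar y)$ is an $\varepsilon$-solution with $\varepsilon<\delta$.

If $\ell(\bar y)>0$, then (3) gives $h(\bar x)\le f(\bar x,\bar y)<m-2\delta$. The second player then gains more than $\delta$ by choosing $y$ with $\ell(y)=-1$.

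If $\ell(\bar y)\le0$, then
$$\varphi(\bar x)\le f(\bar x,\bar y)\le f(b,\bar y)+\varepsilon=h(b)+\varepsilon<-1 .$$
So $\bar x\in L$ and $h(\bar x)\ge m$. The second player then gains at least $\delta$ by choosing $y$ with $\ell(y)=1$. Both cases contradict $\varepsilon<\delta$. $\square$

Since the roles of $K$ and $D$ can be exchanged, the two theorems give the announced characterization.

**Corollary 2.1** *Let $X$ and $Y$ be locally convex, and let $K$ and $D$ each have more than one point. The following are equivalent.*

(a) *$K$ and $D$ are Dini sets.*

(b) *Every* (SVQEP) *on $K\times D$ satisfying* (i)–(iii) *of Theorem 2.1 is solvable.*

(c) *Every* (NEP) *on $K\times D$ with separately continuous costs, quasiconvex in the own variable, is solvable.*

(d) *Every* (NEP) *on $K\times D$ with separately continuous costs, convex in the own variable, has an $\varepsilon$-solution for each $\varepsilon>0$.*

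**Remark 2.1** In locally convex spaces, the closedness asserted in Lemma 2.2 also characterizes Dini sets. Indeed, if it held for the function $f$ of Theorem 2.2 with $D=[-1,1]$, the proof of Theorem 2.1 would produce a solution, because $g$ is continuous.

The next three examples mark the limits of Theorem 2.1. Their strategy sets are finite-dimensional, and hence are Dini sets by Theorem 2.4 below.

**Example 2.1** (Lower semicontinuity in the own variable is not enough). Let $K=[0,1]^2$, $D=[-1,1]$ and $g(x,y)=y(x_1-\frac12)$. For $y>0$ put
$$f(x,y)=\min\{1,\ |x_2-yx_1|/y^2+y(1-x_1)\}.$$
For $y\le0$ put $f(0,y)=0$, and $f(x,y)=1$ if $x\ne0$. Then $f$ is continuous in $y$, and lower semicontinuous and quasiconvex in $x$. Its minimizer has $x_1=1$ if $y>0$, and $x_1=0$ if $y\le0$. The second player replies with $y=-1$ and $y=1$, respectively. So (NEP) has no solution.

**Example 2.2** (Continuity of the constraints cannot replace (iii)). Let
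$$K=\{x\in\mathbb R^3:x_1^2\le x_2\le1,\ 0\le x_3\le1\},\qquad D=[-1,1].$$
Take $S(x,y)=\{(y,y^2)\}\times[0,1]$, $T\equiv D$ and $g(x,y)=y(x_3-\frac12)$. Put $f(x,y)=x_3$ for $y\le0$, and
$$f(x,y)=\max\{x_3,\ 3-x_3-(x_2-2yx_1+y^2)/y^3\}\quad\text{for }y>0 .$$
For each $x\in K$, the quotient tends to $+\infty$ as $y\downarrow0$. Thus (i) and (ii) hold. The minimizer of $f(\cdot,y)$ on $S(x,y)$ has $x_3=1$ if $y>0$, and $x_3=0$ if $y\le0$. As in Example 2.1, there is no solution.

**Example 2.3** (Three players). The proof of Theorem 2.1 works for any finite number of players if each cost is continuous in the own variable and, separately, in the vector of all the other variables. Continuity in each player's variable alone is insufficient. Let three players choose $x,y,z\in[0,1]$, with costs
$$x\big(q(y,z)-\tfrac12\big),\qquad(y-x)^2,\qquad(z-x)^2,$$
where $q(y,z)=2yz/(y^2+z^2)$ and $q(0,0)=0$. An equilibrium must have $x=y=z$. The first player's best reply is then 1 if $x=0$, and 0 if $x>0$.

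We now turn to recognizing Dini sets. Call $o\in K$ an *internal point* if $o+\rho(K-K)\subseteq K$ for some $\rho>0$. A centre of symmetry is internal, with $\rho=\frac12$. For sets with an internal point, the condition is a linear one.

**Theorem 2.3** *Let $X$ be locally convex.*

(a) *If $K$ is a Dini set, then $A(K)$ has the Schur property.*

(b) *If $K$ has an internal point and $A(K)$ has the Schur property, then $K$ is a Dini set.*

(c) *For a Banach space $E$, the closed unit ball of $E^*$ with the weak\* topology is a Dini set if and only if $E$ has the Schur property.*

**Proof.** By the Hahn–Banach and Riesz theorems, each continuous linear functional on $A(K)$ is given by a difference of positive Radon measures. Taking barycentres, we see that it is a linear combination of two point evaluations. So the weak topology of $A(K)$ is that of pointwise convergence.

(a) If $(h_n)$ is weakly null in $A(K)$, apply Definition 2.1 to $(h_n)$ and to $(-h_n)$.

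(b) Suppose that (1) holds, and let $x^*$ be a cluster point of $(x_n)$. Let $o+\rho(K-K)\subseteq K$. By continuity of $\varphi$, there is $t\in(0,1)$ such that $z=(1-t)x^*+to$ satisfies
$$\varphi(z)>(1-t)\big(\varphi(x^*)-\gamma\big)+t\varphi(o).\tag{4}$$
With $s=t\rho$ we have $z+s(K-K)\subseteq K$.

A continuous convex function on $K$ is the supremum of its continuous affine minorants. So we can choose $h_n\in A(K)$ with $h_n\le\varphi_n$ and $h_n(z)\ge\varphi_n(z)-\frac1n$. For $w,w'\in K$,
$$\begin{aligned}s\big(h_n(w)-h_n(w')\big)&=h_n\big(z+s(w-w')\big)-h_n(z)\\&\le\varphi_n\big(z+s(w-w')\big)-\varphi_n(z)+\tfrac1n.\end{aligned}\tag{5}$$
Since $h_n(z)\to\varphi(z)$, taking first $w'=z$ and then $w=z$ shows that $(h_n)$ is pointwise bounded.

Let $h$ be any cluster point of $(h_n)$ in $\mathbb R^K$. It is affine, and by (5),
$$s\big(h(w)-h(w')\big)\le\varphi\big(z+s(w-w')\big)-\varphi(z),\quad\forall w,w'\in K.$$
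The right-hand side tends to 0 as $w\to w'$, and the same is true with $w$ and $w'$ interchanged in the inequality. Hence $h$ is continuous.

By Tychonoff's theorem, $\{h_n\}$ is therefore relatively weakly compact in $A(K)$. By the Eberlein–Šmulian theorem and the Schur property, it is relatively norm compact, and so it is equicontinuous.

Put $z_n=(1-t)x_n+to$. By the choice of $h_n$, convexity and (1),
$$\varphi_n(z)-\tfrac1n+(1-t)\big(h_n(x_n)-h_n(x^*)\big)\le h_n(z_n)\le\varphi_n(z_n)\le(1-t)\big(\varphi(x_n)-\gamma\big)+t\varphi_n(o).$$
For each $\eta>0$, equicontinuity gives infinitely many $n$ with $|h_n(x_n)-h_n(x^*)|<\eta$ and $\varphi(x_n)<\varphi(x^*)+\eta$. Letting $n\to\infty$ along these indices, and then $\eta\to0$, contradicts (4).

(c) The origin is an internal point of the ball $K$. An affine function on $K$ vanishing at 0 extends to a linear functional on $E^*$. By the Krein–Šmulian theorem, this functional is weak\* continuous on $K$ exactly when it comes from $E$. Thus $A(K)$ is isomorphic to $E\oplus\mathbb R$, and (a) and (b) apply. $\square$

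Products of simplices of unbounded dimension have no internal point. They are covered by the next theorem, whose proof combines Baire's theorem with the classical gliding hump method.

**Theorem 2.4** *Every product $K=\prod_{i\in I}K_i$ of nonempty finite-dimensional compact convex sets, with the product topology, is a Dini set.*

**Proof.** Suppose that (1) holds, and write its points as $x^n=(x^n_i)_{i\in I}$. Let $x^*$ be a cluster point of $(x^n)$. We may assume $\varphi(x^*)=0$. Put $\varepsilon=\gamma/9$. By a *box* we mean a product of nonempty convex sets, open in the respective $K_i$, all but finitely many of which equal $K_i$.

Choose a box $U\ni x^*$ on which $|\varphi|<\varepsilon$. The relatively closed sets
$$\{w\in U:\varphi_n(w)\le\varepsilon\text{ for all }n\ge N\},\qquad N=1,2,\dots,$$
cover the Baire space $U$. So there are $N$ and a box $W=\prod W_i\subseteq U$ such that $\varphi_n\le\varepsilon$ on $W$ for all $n\ge N$. Let $H_0\subseteq I$ be a finite set outside which $W_i=K_i$. Choose $w\in W$ with each $w_i$ in the relative interior of $K_i$.

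We construct indices $N\le n_1<n_2<\cdots$ and finite sets $H_0\subseteq H_1\subseteq\cdots$. Given $H_{j-1}$, choose $n_j$ such that
$$x^{n_j}\in U,\qquad w_i+x_i^*-x_i^{n_j}\in W_i,\quad\forall i\in H_{j-1}.$$
This is possible because $x^*$ is a cluster point and each $W_i$ is a neighbourhood of $w_i$ in the affine hull of $K_i$. Then, by uniform continuity, choose a finite $H_j\supseteq H_{j-1}$ such that $\varphi_{n_j}$ differs by at most $\varepsilon$ at any two points which agree on $H_j$.

Define $v\in K$ by $v_i=x_i^{n_j}$ for $i\in H_j\setminus H_{j-1}$, $j\ge1$, and $v_i=w_i$ for all other $i$. Then $v\in W$, and so $z=\frac13(x^*+v+w)\in U$.

Fix $j\ge1$ and define $p,q$ by
$$(p_i,q_i)=\begin{cases}(w_i+x^*_i-x_i^{n_j},\ v_i)&\text{if }i\in H_{j-1},\\ (w_i,\ x_i^*)&\text{otherwise.}\end{cases}$$
Both $p$ and $q$ lie in $W$, and $\frac13(x^{n_j}+p+q)$ agrees with $z$ on $H_j$. By convexity,
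$$\varphi_{n_j}(z)\le\varepsilon+\tfrac13\big((\varepsilon-\gamma)+\varepsilon+\varepsilon\big)=-\varepsilon .$$
Letting $j\to\infty$ gives $\varphi(z)\le-\varepsilon$, which contradicts $z\in U$. $\square$

**Example 2.4** (The internal point in Theorem 2.3(b) is essential). Let $Q=[0,1]^{\mathbb N}$ and
$$K_j=\Big\{w\in Q:\sum_n(w_n-1/j)^+\le1\Big\},\qquad K=\prod_{j\ge1}K_j .$$
These sets are compact and convex. Write points of $K$ as $w=(w_{jn})$, and put
$$\varphi_n(w)=-\min_{j\le n}w_{jn}.$$
The functions $\varphi_n$ are continuous and convex. They tend to 0 pointwise, since $\limsup_nw_{jn}\le1/j$ for every $j$. But $\varphi_n=-1$ at the point all of whose components equal the $n$-th unit vector. So $K$ is not a Dini set.

Nevertheless, $A(K)$ has the Schur property. To see this, write $A_0(\cdot)$ for the continuous affine functions vanishing at 0, with the equivalent norm $\max h-\min h$. Since $j^{-1}Q\subseteq K_j\subseteq Q$, restriction embeds $A_0(K_j)$ isomorphically into $A_0(j^{-1}Q)$. The latter space has the Schur property by Theorems 2.4 and 2.3(a).

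Each $h\in A_0(K)$ is the sum of its restrictions $h_j\in A_0(K_j)$ to the factors, and $\|h\|=\sum_j\|h_j\|$. So $A_0(K)$ embeds in an $\ell_1$-sum of Schur spaces, and such a sum is again a Schur space (Tanbay, 1998). Thus, for general sets, Definition 2.1 cannot be tested on affine functions alone.

**Example 2.5** (The assumptions do not force joint continuity). Let $K=D=[0,1]^{\mathbb N}$ and $p_n(x)=(x_n-x_1-\dots-x_{n-1})^+$. These functions are continuous and convex. With $M_n=\max_{j\le n}x_j$ and $M_0=0$, we have $p_n(x)\le M_n-M_{n-1}$, so $\sum_np_n\le1$. Hence
$$b(x,y)=\sum_np_n(x)p_n(y)$$
is separately continuous and convex in each variable. The unit vectors $e_n$ tend to 0, but $b(e_n,e_n)=1$ and $b(0,0)=0$.

Let $f_0$ and $g_0$ be any continuous functions, convex in $x$ and in $y$, respectively. The costs $b+f_0$ and $b+g_0$ violate the continuity assumptions of Noor and Oettli (1994), Fu (2003) and Farajzadeh (2006). Theorems 2.1 and 2.4 apply to them under all constraints satisfying (iii).

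## 3 Applications

By Corollary 2.1, deciding whether separate continuity suffices means testing each strategy set on its own. We do this for two groups of sets.

### 3.1 Bounded, mixed and behaviour strategies

**Corollary 3.1**

(a) *Let $\mu$ be a $\sigma$-finite measure and $\alpha<\beta$ real numbers. The set $\{x\in L^\infty(\mu):\alpha\le x\le\beta\}$, with the weak\* topology, is a Dini set if and only if $\mu$ is purely atomic.*

(b) *The closed unit ball of a reflexive Banach space, with the weak topology, is a Dini set if and only if the space is finite-dimensional.*

(c) *The Radon probability measures on a nonempty compact Hausdorff space $\Omega$, with the weak\* topology, form a Dini set if and only if $\Omega$ is finite.*

(d) *The behaviour strategies of a player with any number of information sets, each having finitely many actions, form a Dini set in the product topology.*

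**Proof.** (a) The set is affinely homeomorphic to the unit ball of $L^1(\mu)^*$. If $\mu$ is purely atomic, then $L^1(\mu)$ is an $\ell_1$-space and has the Schur property. Otherwise, a Rademacher sequence on a nonatomic set of finite positive measure is weakly null and not norm null. Apply Theorem 2.3(c).

(b) A reflexive space with the Schur property has a norm compact unit ball, so it is finite-dimensional. Apply Theorem 2.3(c) to the predual.

(c) If $\Omega$ is infinite, it carries a sequence of continuous functions of norm one which are nonzero on pairwise disjoint sets. Their integrals are affine functions of the measure that tend to 0 pointwise but not uniformly. So Theorem 2.3(a) excludes this case. The finite case and (d) follow from Theorem 2.4. $\square$

### 3.2 Lipschitz and Hölder strategies

Let $(M,d)$ be a compact metric space with a base point $m_0$. Let $K_M$ be the set of 1-Lipschitz real functions on $M$ vanishing at $m_0$, with the topology of uniform convergence. It is the weak\* unit ball of the dual of the Lipschitz-free space $\mathcal F(M)$. The space $M$ is *purely 1-unrectifiable* if it contains no bi-Lipschitz image of a compact subset of $\mathbb R$ of positive Lebesgue measure.

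We use two known results. For compact $M$, the space $\mathcal F(M)$ has the Schur property if and only if $M$ is purely 1-unrectifiable (Aliaga, Gartland, Petitjean and Procházka, 2022). For $0<\theta<1$, the space $\mathcal F(M,d^\theta)$ always has the Schur property (Kalton, 2004).

**Corollary 3.2** *Let $M$ and $N$ be compact metric spaces, each with more than one point. Every* (SVQEP) *on $K_M\times K_N$ satisfying* (i)–(iii) *of Theorem 2.1 is solvable if and only if $M$ and $N$ are purely 1-unrectifiable.*

**Proof.** Combine Corollary 2.1, Theorem 2.3(c) and the first result quoted above. $\square$

**Corollary 3.3** *For $0<\theta\le1$, let*
$$K=D=\{x\in C[0,1]:x(0)=0,\ |x(s)-x(t)|\le|s-t|^\theta\ \text{ for all }s,t\},$$
*with the uniform topology. If $\theta<1$, every* (SVQEP) *satisfying* (i)–(iii) *of Theorem 2.1 is solvable. If $\theta=1$, there is a* (NEP) *with separately continuous costs, convex in the own variable, which has no $\varepsilon$-solution for some $\varepsilon>0$.*

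**Proof.** For $\theta<1$, use Kalton's result with Theorems 2.3(c) and 2.1. For $\theta=1$, the interval is not purely 1-unrectifiable, so $K$ is not a Dini set and Theorem 2.2 applies. $\square$
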